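\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf A Sharp Liouville Criterion for Averaging in Multiscale Stochastic Control with Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider slow-fast control problems driven by rotationally invariant stable noises, with slow index $\alpha_1\in(1,2)$ and fast index $\alpha\in(0,2)$. Zhang, Zhang and Zhang derive averaging from a strongly dissipative fast drift and a Liouville property for bounded subsolutions. We show how far both ingredients can be relaxed. Let the fast drift $c=c(y)$ be locally Lipschitz on $\R^m$, $m\ge2$, with $c(y)\cdot y\le\omega(|y|)|y|^{2-\alpha}$ at infinity for a nondecreasing $\omega\ge1$. If $\int^\infty\omega(r)^{-(m-1+\alpha)/(2\alpha)}\,dr/r=\infty$, three properties are equivalent: the value functions converge for all admissible data; the fast process has an invariant probability measure; every entire subsolution of the fast generator is constant. Subsolutions need only satisfy the integrability condition under which the fractional Laplacian is defined. For every $\omega$ with a convergent integral, we construct a smooth drift for which the equivalence fails. We also replace dissipativity in the fully coupled problem by a sharp integral test on the inward speed.
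\end{abstract}

\section{Introduction.}

We ask how much confinement of the fast variable is needed for averaging in the controlled system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX^\varepsilon_s&=b(X^\varepsilon_s,Y^\varepsilon_s,v_s)\,ds+d\mathbf L^{\alpha_1}_s, & X^\varepsilon_t&=x\in\R^n,\\
dY^\varepsilon_s&=\varepsilon^{-1}c(X^\varepsilon_s,Y^\varepsilon_s)\,ds+\varepsilon^{-1/\alpha}d\mathbf L^{\alpha}_s, & Y^\varepsilon_t&=y\in\R^m .
\end{aligned}\right.
\end{equation}
The noises are independent rotationally invariant stable processes with indices $\alpha_1\in(1,2)$ and $\alpha\in(0,2)$. The control $v$ is progressively measurable with values in a compact metric space $U$. Given $T,\lambda>0$, the value function is
\begin{equation}\label{val}
u^\varepsilon(t,x,y)=\sup_vJ^\varepsilon(v),\qquad
J^\varepsilon(v)=\E\Big[-\int_t^Te^{-\lambda(s-t)}L(X^\varepsilon_s,Y^\varepsilon_s,v_s)\,ds+e^{-\lambda(T-t)}g(X^\varepsilon_T,Y^\varepsilon_T)\Big].
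\end{equation}
The associated Hamilton-Jacobi-Bellman (HJB) equation is
\[
\partial_tu^\varepsilon-(-\Delta_x)^{\alpha_1/2}u^\varepsilon+\varepsilon^{-1}\cL u^\varepsilon+H(x,y,\nabla_xu^\varepsilon)-\lambda u^\varepsilon=0,
\]
where
\[
H(x,y,p)=\sup_{v\in U}\,[b(x,y,v)\cdot p-L(x,y,v)],\qquad \cL=-(-\Delta_y)^{\alpha/2}+c\cdot\nabla_y .
\]

Averaging for uncontrolled diffusions goes back to Khasminskii \cite{Kh}. For stable noise, rates of convergence were found by Sun, Xie and Xie \cite{SXX}; see \cite{YY} for multiplicative noise. Borkar and Gaitsgory \cite{BG} treated controlled diffusions by means of occupation measures.

The PDE approach is based on the work of Evans \cite{Ev} and of Alvarez and Bardi \cite{AB}. When the fast variable is unbounded, it relies on a Liouville property: bounded subsolutions of $-\cL V=0$ are constant. Bardi, Cesaroni and Manca \cite{BCM} used this property for diffusions, and Bardi, Cesaroni and Scotti \cite{BCS} for a one-dimensional L\'evy-driven fast process. Zhang, Zhang and Zhang \cite[Lemma 3.4 and Theorem 2.1]{ZZZ} carried the argument over to \eqref{sys}, for $\alpha>1$ and a smooth drift satisfying
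\begin{equation}\label{diss}
\sup_x|c(x,0)|<\infty,\qquad (c(x,y_1)-c(x,y_2))\cdot(y_1-y_2)\le-\beta|y_1-y_2|^2 .
\end{equation}

The Liouville theorems with drift that we know of restrict the size of $V$. They assume boundedness \cite{PZ,BCS,ZZZ}, domination by a Lyapunov function \cite{BC}, or integrability against a weight adapted to the operator \cite{MP,Li}. For diffusions some restriction is unavoidable. Indeed, the Ornstein-Uhlenbeck cell problem $\chi''-y\chi'+h=\Lambda$ has nonconstant entire solutions for every $\Lambda$. A nonlocal operator is different, since its definition already requires
\begin{equation}\label{tail}
\int_{\R^m}V^+(z)(1+|z|)^{-m-\alpha}\,dz<\infty .
\end{equation}
When $c=0$, Fall \cite{Fa} showed that all entire solutions are affine; see also \cite{CDL}. His proof uses the explicit Poisson kernel and concerns solutions, not subsolutions.

We prove that, for $c=c(y)$ and under a one-sided bound on $c(y)\cdot y$, the Liouville property in the full class \eqref{tail} is \emph{equivalent} to the existence of an invariant probability measure, and to averaging (Theorem \ref{main}). No bound is placed on the inward or tangential parts of $c$. In particular, boundedness can simply be dropped from the Liouville lemma of \cite{ZZZ}. The Liouville property for bounded subsolutions is strictly weaker and does not imply averaging (Corollary \ref{logcor}).

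For $m\ge2$ we then show by an example that the one-sided bound is optimal (Theorem \ref{sharp}). For instance, the equivalence holds for all locally Lipschitz drifts with
\[
c(y)\cdot y\le|y|^{2-\alpha}(\log|y|)^\theta\ \text{ at infinity}
\qquad\text{if and only if}\qquad
\theta\le\frac{2\alpha}{m-1+\alpha}.
\]
Finally, in the fully coupled problem, \eqref{diss} can be replaced by an inward speed $a(r)$ with $\int^\infty dr/(r^\alpha a(r))<\infty$, and this test is sharp (Theorem \ref{test}).

The main difficulty is that \eqref{tail} gives no pointwise bound and does not imply integrability against the invariant measure. Our main tool is a local maximum principle whose constant depends only on the outward component of the drift (Lemma \ref{lmp}). It builds on the contact point argument of Caffarelli and Silvestre \cite[Theorem 5.1]{CS11}; for local estimates with divergence-free drifts, see \cite{CZ}. The passage from tightness to averaging uses classical ideas, namely Khasminskii's freezing argument and coupling through a compound Poisson part of the noise, as in \cite{SW}. Integral tests for stationarity are known for storage processes \cite{BRT}, and ergodicity under weak power-like confinement is treated in \cite{Ku}.

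Section 2 states the assumptions and results. Section 3 proves the Liouville theorem and constructs the counterexample. Section 4 proves the converse and the averaging statements by probabilistic arguments. Section 5 lists what remains open. A technical lemma is proved in Appendix A.

We use the following notation. The letter $C$ stands for positive constants, $B_R$ is the open ball of radius $R$ about $0$, and $\langle y\rangle=(1+|y|^2)^{1/2}$. We put $\cI=-(-\Delta_y)^{\alpha/2}$ and write $k(z)=C_{m,\alpha}|z|^{-m-\alpha}$ for its kernel. Further,
\[
\|V\|_*=\int_{\R^m}\frac{|V(z)|\,dz}{(1+|z|)^{m+\alpha}},\qquad \tau_V(R)=\int_{|z|\ge R}\frac{|V(z)|\,dz}{|z|^{m+\alpha}} .
\]
We fix a smooth radial function $\zeta$, nondecreasing in $|y|$, with $\zeta=0$ on $B_1$ and $\zeta=1$ outside $B_2$. We set $\zeta_R=\zeta(\cdot/R)$.

\section{Assumptions and the main results}

Throughout, $c$ is locally Lipschitz. On the other data we impose the following condition.

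\medskip\noindent($\mathbf{A_{b,L,g}}$): The functions $b,L,g$ are continuous, $b$ is Lipschitz in $(x,y)$ uniformly in $v$, and $|b|+|L|+|g|\le K(1+|x|)$.
\medskip

For fixed $x$, the frozen equation is
\begin{equation}\label{frozen}
dY_s=c(x,Y_s)\,ds+d\mathbf L^\alpha_s,\qquad Y_0=y .
\end{equation}
Its semigroup is denoted by $P^x_s$. If it has a unique invariant probability measure $\mu^x$, a bar denotes integration in $y$ against $\mu^x$. The effective HJB equation is then
\begin{equation}\label{eff}
\partial_tu-(-\Delta_x)^{\alpha_1/2}u+\bar H(x,\nabla u)-\lambda u=0,\qquad u(T,\cdot)=\bar g .
\end{equation}
We first take $c=c(y)$ and omit the index $x$.

\medskip\noindent($\mathbf{A_\omega}$): There are $R_0\ge1$ and a nondecreasing $\omega:[1,\infty)\to[1,\infty)$ such that
\[
c(y)\cdot y\le\omega(|y|)\,|y|^{2-\alpha}\qquad\text{for }|y|\ge R_0 .
\]
The decisive condition on $\omega$ is
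\begin{equation}\label{div}
\int_1^\infty\frac{dr}{r\,\omega(r)^{\kappa}}=\infty,\qquad\text{where }\ \kappa=\frac{m-1+\alpha}{2\alpha}\ \text{ if }m\ge2,\quad \kappa=1\ \text{ if }m=1 .
\end{equation}
Subsolutions are understood in the sense of Definition \ref{visc}. The only restriction on their size is \eqref{tail}.

\begin{thm}\label{main}
Let $c=c(y)$ satisfy $(\mathbf{A_\omega})$ and \eqref{div}. Then \eqref{frozen} does not explode, and the following are equivalent.
\begin{enumerate}
\item[(i)] Equation \eqref{frozen} has an invariant probability measure $\mu$.
\item[(ii)] Every viscosity subsolution of $-\cL V=0$ in $\R^m$ is constant.
\item[(iii)] For all data satisfying $(\mathbf{A_{b,L,g}})$, $u^\varepsilon$ converges locally uniformly on $[0,T)\times\R^n\times\R^m$ as $\varepsilon\to0$.
\end{enumerate}
If they hold, then $\mu$ is unique, and the limit in (iii) is independent of $y$ and is a viscosity solution of \eqref{eff}. If they fail, there is $L\in C_b^\infty(\R^m)$ such that, with $b=0$ and $g=0$, $u^\varepsilon(0,x,0)$ has no limit.
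\end{thm}

In contrast with the diffusion case, the cell problem by itself determines the effective Hamiltonian.

\begin{cor}\label{cell}
Assume $(\mathbf{A_\omega})$, \eqref{div} and (i). Let $h\in C_b(\R^m)$ and $\Lambda\in\R$. If $\cL\chi+h=\Lambda$ has a viscosity solution in $\R^m$, then $\Lambda=\int h\,d\mu$.
\end{cor}

The next theorem shows that \eqref{div} cannot be weakened when $m\ge2$.

\begin{thm}\label{sharp}
Let $m\ge2$, and let $\omega:[1,\infty)\to[1,\infty)$ be any nondecreasing function for which the integral in \eqref{div} converges. There is a smooth drift $c=c(y)$ satisfying $(\mathbf{A_\omega})$ with the following two properties.
\begin{enumerate}
\item[(a)] Equation \eqref{frozen} does not explode and has an invariant probability measure.
\item[(b)] There is a smooth $V\ge0$ with $\|V\|_*<\infty$ and $\cL V>0$ everywhere.
\end{enumerate}
\end{thm}

We now return to drifts that may depend on $x$.

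\begin{thm}\label{test}
Let $R_0\ge1$, let $a:[R_0,\infty)\to(0,\infty)$ be continuous, and put $\mathcal A=\int_{R_0}^\infty\frac{dr}{r^\alpha a(r)}$.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal A<\infty$ and that $c(x,y)\cdot y\le-a(r)|y|$ for all $x$ whenever $R_0\le r\le|y|\le2r$. Then each $\mu^x$ exists and is unique. Under $(\mathbf{A_{b,L,g}})$, $u^\varepsilon$ converges locally uniformly on $[0,T)\times\R^n\times\R^m$ to a viscosity solution of \eqref{eff}.
\item[(b)] Suppose that $\mathcal A=\infty$, that $c=c(y)$, and that $-a(r)|y|\le c(y)\cdot y\le0$ whenever $R_0\le r\le|y|\le2r$. Then (i), (ii) and (iii) all fail.
\end{enumerate}
\end{thm}

\begin{remark}
Condition \eqref{diss} implies the hypothesis of Theorem \ref{test}(a) with $a(r)=\beta r/2$ and $R_0$ large. It also implies $(\mathbf{A_\omega})$ with $\omega\equiv1$ for each frozen $x$. Thus (ii) and Corollary \ref{cell} hold for every frozen generator considered in \cite{ZZZ}.
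\end{remark}

\begin{cor}\label{logcor}
Let $c(y)=-y\langle y\rangle^{-\alpha}\log^\theta(1+\langle y\rangle)$ with $\theta>0$. Bounded subsolutions of $-\cL V=0$ are constant for every $\theta$, but (i)--(iii) hold if and only if $\theta>1$. If $\theta>1$, there are costs $L_\varepsilon(y)$, bounded in every $C^j_b$ uniformly in $\varepsilon$, with the following property. For $b=0$, $g=0$, $L=L_\varepsilon$ and small $\varepsilon$, the value $u^\varepsilon(0,x,0)$ differs from the corresponding effective value by at least $C^{-1}|\log\varepsilon|^{1-\theta}$.
\end{cor}

\section{Liouville property of the fast generator}

In this section $c=c(y)$.

\subsection{Viscosity solutions and invariant measures}

Let $V$ be upper semicontinuous and satisfy \eqref{tail}. If a $C^2$ function touches $V$ from above at $y$, locally, then
\[
\cI V(y)=\tfrac12\int\big(V(y+z)+V(y-z)-2V(y)\big)k(z)\,dz
\]
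is well defined in $[-\infty,\infty)$.

\begin{defn}\label{visc}
Let $V:\R^m\to\R$ be upper semicontinuous and satisfy \eqref{tail}. We write $\cL V\ge f$ at $y$ if
\[
\cI V(y)+c(y)\cdot\nabla\varphi(y)\ge f(y)
\]
for every $C^2$ function $\varphi$ that locally touches $V$ from above at $y$. We call $V$ a viscosity subsolution of $-\cL V=0$ if $\cL V\ge0$ everywhere. We call $V$ a viscosity solution of $\cL V=f$ if $\cL V\ge f$ and $\cL(-V)\ge-f$ everywhere.
\end{defn}

In the usual definition, used also in \cite{ZZZ}, $V$ is replaced by $\varphi$ on a ball $B_\delta(y)$. The two are equivalent, as one sees by letting $\delta\to0$; cf.\ \cite{CS09}. The usual form shows that solutions are stable under convergence that holds both locally uniformly and in $\|\cdot\|_*$. We shall often use two immediate facts.
\begin{enumerate}
\item[(F1)] If $\cL V\ge f$ at $y$ and $V(y)>0$, then $\cL V^+\ge f$ at $y$.
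\item[(F2)] If $V\ge0$ and $V(y)=0$, then $\cL V\ge\int V(z)k(z-y)\,dz\ge0$ at $y$. Indeed, every test function has zero gradient there.
\end{enumerate}
Let $\sigma_R$ be the exit time of $Y$ from $B_R$.

\begin{lem}\label{basic}
(a) Under $(\mathbf{A_\omega})$, for $R\ge R_0$, $|y|\le R$ and $S>0$,
\begin{equation}\label{exit}
\Pp_y(\sigma_{2R}\le S)\le CS\,\omega(2R)R^{-\alpha}.
\end{equation}
If \eqref{div} holds, the right side tends to $0$ along a sequence $R\to\infty$, and $Y$ does not explode.

(b) Suppose that $Y$ does not explode. Let $\pi_j$ be probability measures with $\|\pi_jP_s-\pi_j\|_{TV}\to0$ for each $s$. Then every vague limit point of $(\pi_j)$ is a finite invariant measure, possibly zero.

(c) An invariant probability measure $\mu$ satisfies $\int\cL\phi\,d\mu=0$ for all $\phi\in C_c^\infty$, and it charges every ball.
\end{lem}

\begin{proof}
(a) Apply It\^o's formula to $\zeta_R$, using
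\begin{equation}\label{Lzeta}
\cL\zeta_R\le C\omega(2R)R^{-\alpha}.
\end{equation}
If $\omega(2R)R^{-\alpha}$ were bounded away from zero, the integral in \eqref{div} would converge.

(b) The noise is additive and $c$ is locally Lipschitz, so paths depend continuously on $y$ and $P_s$ preserves $C_b$. If $\pi_j\to\pi$ vaguely and $0\le\phi\in C_c$, then $\pi(P_s\phi)\le\liminf\pi_j(P_s\phi)=\pi(\phi)$. Hence $\pi P_s\le\pi$, and the two measures have the same mass.

(c) The identity follows from It\^o's formula. If $0\le\phi\in C_c^\infty(B)$ and $\phi\not\equiv0$, then $\cL\phi>0$ outside the ball $B$. This rules out $\mu(B)=0$.
\end{proof}

The next lemma extends (c) to viscosity inequalities. It is proved in Appendix A.

\begin{lem}\label{integ}
Let $\mu$ be an invariant probability measure. Let $V\ge0$ be upper semicontinuous with compact support. If $\cL V\ge f$ in $\R^m$, with $f$ bounded and uniformly continuous, then $\int f\,d\mu\le0$.
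\end{lem}

\subsection{A local maximum principle}

The exponent $(m-1)/\alpha$ below is the source of the threshold \eqref{div}. It corresponds to a subsolution concentrated in a radial tube of relative width $A^{-1/\alpha}$.

\begin{lem}\label{lmp}
Let $R>0$, $A\ge1$ and $F\ge0$ be constants. Suppose that $c(y)\cdot y\le AR^{1-\alpha}|y|$ for $R\le|y|\le2R$. If $V\ge0$ and $\cL V\ge-F$ in $B_{2R}$, then
\[
R^{-\alpha}\max_{\bar B_R}V\le CA^{\frac{m-1}{\alpha}}R^{-m-\alpha}\int_{B_{4R}}V\,dz+CA^{-\frac{m-1}{m}}\big(F+\tau_V(4R)\big),
\]
where $C$ depends only on $m$ and $\alpha$.
\end{lem}

\begin{proof}
Replacing $V$ by $R^{-\alpha}V(R\,\cdot)$ and $c$ by $R^{\alpha-1}c(R\,\cdot)$, we may take $R=1$. Put
\[
M(r)=\max_{\bar B_r}V,\qquad I=\int_{B_4}V\,dz,\qquad E=F+\tau_V(4).
\]
We may assume $M(1)>0$.

\textbf{Step 1} (a doubling interval). Let $q=\max(1,1/\alpha)$ and $N=q(m-1)+1$. Choose $r\in[1,2)$ at which $(2-r)^NM(r)$ is at least half of its supremum over $[1,2)$. With $d=(2-r)/2$ and $M=M(r)$, we have
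\begin{equation}\label{doub}
M(r+d)\le2^{N+1}M,\qquad M(1)\le2^{N+1}d^NM .
\end{equation}
Put $\rho=\eta\,d^qA^{-1/\alpha}$, where $\eta=\eta(m,\alpha)\le1/8$ is fixed in Step 3. Then
\begin{equation}\label{rho}
\rho\le\eta d,\qquad A\rho^\alpha\le\eta^\alpha d .
\end{equation}

\textbf{Step 2} (a good radius). There is $s\in[r,r+d/2]$ such that
\begin{gather}
M(s+4\rho)-M(s)\le D:=2^{N+6}M\rho/d,\label{G1}\\
\int_{B_4\cap\{||z|-s|<t\}}V\,dz\le48\,It/d\qquad\text{for all }t>0.\label{G2}
\end{gather}
Indeed, the integral of the left side of \eqref{G1} over $s\in[r,r+d/2]$ is at most $4\rho M(r+d)$. So \eqref{G1} fails on a set of measure at most $d/8$. The same bound holds for \eqref{G2}. This follows from the weak type $(1,1)$ inequality for the maximal function of $t\mapsto\mathbf 1_{(0,4)}(t)\int_{\partial B_t}V$.

\textbf{Step 3} (the contact point). Let $\varphi(y)=D\rho^{-3}((|y|-s)^+)^3$, and let $y_0$ maximize $V-\varphi$ over $\bar B_{s+4\rho}\subset B_2$. Then $V(y_0)-\varphi(y_0)\ge M(s)$. Hence $V(y_0)\ge M$, and \eqref{G1} gives $\varphi(y_0)\le D$, that is, $|y_0|\le s+\rho$. Define
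\[
h_0=(\rho^{m-1}d)^{1/m}\in[\rho,d],\qquad h=\min\big\{h_0,\ \max(\rho,\,s-|y_0|)\big\}\in[\rho,h_0].
\]
Note that $B_h(y_0)\subset B_{s+4\rho}$. In the inequality $\cL V\ge-F$ at $y_0$, consider the sum of the drift term and the part of $\cI V(y_0)$ with $|z|<h$. If $h>\rho$, then $\varphi$ vanishes on $B_h(y_0)$, and this sum is nonpositive. If $h=\rho$, then $|D^2\varphi|\le CD\rho^{-2}$ on $B_h(y_0)$ and $c\cdot\nabla\varphi(y_0)\le3AD/\rho$. By \eqref{rho}, the sum is then at most
\[
CD\rho^{-\alpha}+3AD/\rho\le C(\eta+\eta^\alpha)Mh^{-\alpha}.
\]
The rest of $\cI V(y_0)$ contains the term $-V(y_0)\int_{|z|\ge h}k\le-C^{-1}Mh^{-\alpha}$. Fixing $\eta$ small, we get in both cases
\begin{equation}\label{contact}
Mh^{-\alpha}\le C\int_{B_4\setminus B_h(y_0)}\frac{V(z)\,dz}{|z-y_0|^{m+\alpha}}+CE .
\end{equation}

\textbf{Step 4} (conclusion). If $h=h_0$, the integral in \eqref{contact} is at most $Ih_0^{-m-\alpha}=I\rho^{1-m}d^{-1}h^{-\alpha}$. Otherwise $h\ge||y_0|-s|$, so $B_t(y_0)\subset\{||z|-s|<2t\}$ for $t\ge h$. By \eqref{G2}, the integral is then at most
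\[
C\sum_{j\ge0}(2^jh)^{1-m-\alpha}I/d\le CI\rho^{1-m}d^{-1}h^{-\alpha}.
\]
Thus $M\le CI\rho^{1-m}d^{-1}+Ch_0^\alpha E$. Since $d^{N-1}\rho^{1-m}=\eta^{1-m}A^{(m-1)/\alpha}$ and $h_0^\alpha\le A^{-(m-1)/m}$, the lemma follows from \eqref{doub}.
\end{proof}

\subsection{The Liouville theorem}

\begin{prop}\label{key}
Assume $(\mathbf{A_\omega})$ and \eqref{div}, and let $\mu$ be an invariant probability measure. If $V\ge0$, $f\in C_b(\R^m)$ and $\cL V\ge f$ in $\R^m$, then $\int f\,d\mu\le0$.
\end{prop}

\begin{proof}
Suppose that $\int f\,d\mu>0$.

\textbf{Step 1} (a lower bound on the growth of $V$). For $R\ge R_0$ put
\[
M_R=\max_{\bar B_{4R}}V,\qquad V_R=(V-M_R\zeta_R)^+\mathbf 1_{B_{4R}},\qquad \mu_R=\mu(R/4\le|y|\le4R).
\]
The function $V_R$ is upper semicontinuous and vanishes outside $B_{2R}$. Moreover $0\le V_R\le V$, with $V_R=V$ in $B_R$. Hence $\cL V_R\ge f-C\tau_V(R)$ in $B_{R/2}$.

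Next let $V_R(y)>0$. We have $V_R\ge V\mathbf 1_{B_{4R}}-M_R\zeta_R$ everywhere, with equality at $y$. So if $\varphi$ touches $V_R$ from above at $y$, then $\varphi+M_R\zeta_R$ touches $V$ there. By \eqref{Lzeta},
\[
\cL V_R\ge f-C\tau_V(R)-C\omega(2R)R^{-\alpha}M_R\qquad\text{at }y.
\]
Where $V_R=0$, (F2) gives $\cL V_R\ge0$. Together, the three cases show that in all of $\R^m$
\[
\cL V_R\ge(1-\zeta_R)f-C\tau_V(R)-C\big(\|f\|_\infty+\omega(2R)R^{-\alpha}M_R\big)(\zeta_{R/4}-\zeta_{2R}).
\]
Apply Lemma \ref{integ}. Since $\tau_V(R)\to0$ and $\mu_R\to0$, we obtain
\begin{equation}\label{growth}
1\le C\,\omega(2R)\,R^{-\alpha}M_R\,\mu_R\qquad\text{for all large }R .
\end{equation}
Here and in Step 2, $C$ may depend on $V$, $f$ and $\mu$.

\textbf{Step 2} (summation over scales). Put $\Omega=\omega(8R)$ and $t_R=R^{-m-\alpha}\int_{B_{16R}}V$. Apply Lemma \ref{lmp} at radius $4R$ with $A=2\Omega$ and $F=\|f\|_\infty$, and insert the result in \eqref{growth}. This gives
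\[
1\le C\Omega^{\frac{m-1+\alpha}{\alpha}}t_R\mu_R+C\Omega^{\frac1m}\mu_R\le C\Omega^{2\kappa}t_R\mu_R+C\Omega^\kappa\mu_R .
\]
One of the last two terms is at least $1/2$. Hence $\omega(8R)^{-\kappa}\le C(t_R+\mu_R)$ for large $R$. But Fubini's theorem gives
\[
\int_1^\infty t_R\,\frac{dR}R\le C\|V\|_*<\infty,\qquad \int_1^\infty\mu_R\,\frac{dR}R\le\log16 .
\]
This contradicts \eqref{div}.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem \ref{main}]
Let $V$ be a nonconstant subsolution. Take $\ell\in(\inf V,\sup V)$ and put $W=(V-\ell)^+\not\equiv0$. By (F1) and (F2), $\cL W\ge0$. By Lemma \ref{lmp}, $W$ does not vanish almost everywhere. The open set $\{V<\ell\}$ contains a ball $B$, and by (F2), $\cL W$ is bounded below on $B$ by a positive constant. Hence $\cL W\ge f$ for some nonzero $f\in C_c(B)$ with $f\ge0$. Lemma \ref{basic}(c) gives $\int f\,d\mu>0$, contrary to Proposition \ref{key}.
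\end{proof}

\begin{proof}[Proof of Corollary \ref{cell}]
Put $f=\Lambda-h$, $W=(\chi+\ell)^+$ and $\vartheta=\min(1,W)$. These functions are continuous. By (F1) and (F2),
\[
\cL W\ge\vartheta f-(1-\vartheta)\|f\|_\infty .
\]
Apply Proposition \ref{key} and let $\ell\to\infty$ to get $\int f\,d\mu\le0$. The same argument for $-\chi$ gives the opposite inequality.
\end{proof}

\subsection{The counterexample}

We first choose $V$, supported in a thin tube around an axis, and then fit the drift to it. The drift points outward only in the tube, and jumps out of the tube make the process positive recurrent.

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{Step 1} (width and height of the tube). Let $\delta\in(0,\alpha/10]$, to be fixed in Step 4, and put
\[
p(r)=\int_1^\infty\omega(s)^{-\kappa}\,\operatorname{sech}\big(\delta\log(r/s)\big)\frac{ds}s .
\]
This function is smooth and positive, and it satisfies
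\[
p(r)\to0,\qquad \int_1^\infty p(r)\frac{dr}r<\infty,\qquad |rp'|\le\delta p,\qquad |r^2p''|\le2\delta p .
\]
Since $\omega$ is nondecreasing and $\int_0^\infty\operatorname{sech}=\pi/2$, we also have
\begin{equation}\label{pomega}
p(r)\ge\delta^{-1}\omega(r)^{-\kappa}\qquad\text{for large }r .
\end{equation}
Define
\[
w(r)=r\,p(r)^{2/(m-1+\alpha)},\qquad Z(r)=w(r)^\alpha/p(r).
\]
Then $\frac12\le rw'/w\le2$ and $\frac\alpha2\le rZ'/Z\le2\alpha$. Also $|r^2w''|\le Cw$ and $|r^2Z''|\le CZ$, with $C$ independent of $\delta$. Choose $r_0$ such that $1\le w(r)\le r/4$ for $r\ge r_0$.

\textbf{Step 2} (the subsolution). Write $y=(y_1,y')\in\R\times\R^{m-1}$ and $r=|y|$. Let $\psi(t)=e^{-t/(1-t)}$ for $t<1$ and $\psi(t)=0$ for $t\ge1$. Let $\chi$ be smooth and nondecreasing, zero on $[0,r_0]$, positive on $(r_0,\infty)$, and equal to $1$ on $[r_0+1,\infty)$. Put
\[
V(y)=\chi(r)Z(r)\,\psi\big(|y'|^2/w(r)^2\big).
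\]
This function is smooth and nonnegative, and
\[
\|V\|_*\le C\int_{r_0}^\infty Zw^{m-1}r^{-m-\alpha}\,dr=C\int_{r_0}^\infty p(r)\frac{dr}r<\infty .
\]
Let $y$ lie on the axis $\{y'=0\}$ with $r$ large, and write $w=w(r)$, $Z=Z(r)$. We have $|D^2V|\le CZw^{-2}$ on $B_w(y)$. Since $w/r\to0$, $V$ vanishes on $B_w(y+4we_2)$. As $V\ge0$, it follows that
\begin{equation}\label{axis}
\cI V(y)\ge-C_1Zw^{-\alpha},\qquad \int_{\{V=0\}}k(z-y)\,dz\ge C_1^{-1}w^{-\alpha},
\end{equation}
with $C_1=C_1(m,\alpha)$.

\textbf{Step 3} (the Lyapunov function). Let $\Lambda$ be a large constant. Take a smooth nondecreasing $G$ on $[0,\infty)$ that vanishes near $0$ and satisfies $G(Z(r))=\Lambda w(r)^\alpha$ for large $r$. Then $\int^\infty G(t)t^{-2}dt<\infty$, because $w^\alpha Z'Z^{-2}\le2\alpha p/r$. Set
\[
\Theta(t)=t\int_t^\infty G(s)s^{-2}ds,\qquad W_0(y)=\log(1+|y|^2),\qquad W=\Theta(V)+W_0 .
\]
The function $\Theta$ is smooth and nonnegative, and it is linear near $0$. It satisfies $\Theta-t\Theta'=G$ and $\Theta''=-G'/t\le0$. Hence $0\le\Theta'\le\Theta'(0)$ and $\|W\|_*<\infty$. The functions $\cI V$ and $\cI W$ are therefore continuous. Moreover $\cI W_0$ is bounded. By concavity,
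\[
\Theta(V(z))-\Theta(V(y))\le\Theta'(V(y))\big(V(z)-V(y)\big)-G(V(y))\mathbf 1_{\{V(z)=0\}} .
\]
With \eqref{axis}, this gives
\begin{equation}\label{gain}
\cI[\Theta(V)]\le\Theta'(V)\,\cI V-\Lambda/C_1\qquad\text{on the axis, for large }r .
\end{equation}

\textbf{Step 4} (the drift). Put $C_2=3(1+C_1)/\alpha$, and fix $\delta$ so that $C_2\delta^{1/\kappa}\le1$. We claim that, for $\Lambda$ and then $R_1$ large, every $y$ admits a vector $\xi\in\R^m$ such that
\begin{gather}
\cI V(y)+\xi\cdot\nabla V(y)>0,\label{c1}\\
\cI W(y)+\xi\cdot\nabla W(y)<-1\quad\text{and}\quad\xi\cdot y<C_2r^2w(r)^{-\alpha}\qquad\text{if }r\ge R_1 .\label{c2}
\end{gather}
Note that $\nabla W=\Theta'(V)\nabla V+2y/(1+r^2)$. There are three cases.

\emph{Case $V(y)=0$.} Here $\nabla V(y)=0$ and $\cI V(y)>0$. Take $\xi=-Ny$ with $N$ large.

\emph{Case $V(y)>0$ and $y'\ne0$.} Here $0<|y'|<r$, and $\psi'<0$ on $[0,1)$. So the gradient of $V$ tangential to the sphere is nonzero, and $\nabla V(y)$ and $y$ are linearly independent. Take $\xi$ with $\xi\cdot\nabla V=1-\cI V$ and $\xi\cdot y=-N$, with $N$ large.

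\emph{Case $V(y)>0$ and $y'=0$.} Here $\nabla V(y)=(\chi Z)'(r)\,y/r$ with $(\chi Z)'(r)>0$. Take $\xi=s\,y/r$, with $s$ chosen so that the left side of \eqref{c1} equals $\min(1,1/\Theta'(0))$. For large $r$ we have $Zw^{-\alpha}=1/p\ge1$. Then \eqref{axis} gives
\[
s\le(1+C_1)Zw^{-\alpha}/Z'<C_2\,r\,w^{-\alpha}.
\]
By \eqref{gain} and $w\ge1$,
\[
\cI W+\xi\cdot\nabla W\le1-\Lambda/C_1+\|\cI W_0\|_\infty+2C_2,
\]
which is less than $-1$ for large $\Lambda$. This proves the claim.

The inequalities \eqref{c1} and \eqref{c2} are strict, continuous in $y$ and affine in $\xi$. A vector chosen at $y$ therefore works in a neighborhood of $y$, which we take inside $B_{R_1}$ if $|y|<R_1$. A partition of unity now gives a smooth field $c$ such that $\xi=c(y)$ satisfies \eqref{c1} and \eqref{c2} for every $y$. Thus (b) holds. By \eqref{pomega},
\[
C_2r^2w^{-\alpha}=C_2r^{2-\alpha}p^{-1/\kappa}\le\omega(r)\,r^{2-\alpha}\qquad\text{for large }r,
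\]
so $(\mathbf{A_\omega})$ holds.

Finally, $W\ge0$, $W\to\infty$ at infinity, and $\cL W\le-1+C\mathbf 1_{\bar B_{R_1}}$. By It\^o's formula there is no explosion, and
\[
\liminf_{S\to\infty}\frac1S\int_0^SP_s(0,\bar B_{R_1})\,ds\ge\frac1C .
\]
Lemma \ref{basic}(b) then provides a nonzero finite invariant measure. This proves (a).
\end{proof}

\section{Probabilistic method}

\subsection{Subsolutions in the absence of an invariant probability measure}

\begin{prop}\label{conv}
Let $c=c(y)$, and suppose that \eqref{frozen} does not explode and has no invariant probability measure. Let $q\in C_c(\R^m)$ with $q\ge0$ and $q\not\equiv0$. Then $\cL V=qV$ has a continuous viscosity solution $V\ge0$ with $\|V\|_*=1$. In particular, $V$ is a nonconstant subsolution of $-\cL V=0$.
\end{prop}

\begin{proof}
For $\delta\in(0,1]$ put
\[
e_\delta(s)=\exp\Big(-\delta s-\int_0^sq(Y_r)\,dr\Big),\qquad h_\delta(y)=\E_y\int_0^\infty e_\delta(s)\,ds .
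\]
The functions $h_\delta$ are positive, bounded and continuous, and they increase as $\delta\downarrow0$. Let $N_\delta=\|h_\delta\|_*$ and $V_\delta=h_\delta/N_\delta$. The Markov property gives
\begin{equation}\label{FK}
h_\delta=\int_0^\infty e^{-\delta s}P_s(1-qh_\delta)\,ds .
\end{equation}
Hence $V_\delta(Y_s)-\int_0^sf_\delta(Y_r)\,dr$ is a martingale, where $f_\delta=(q+\delta)V_\delta-1/N_\delta$. By Dynkin's formula, $\cL V_\delta=f_\delta$ in the viscosity sense. The same reasoning applies to linear combinations of the $V_\delta$.

Since $c$ is locally bounded, Lemma \ref{lmp} applies at each radius with some $A$. As $f_\delta\ge-1/N_1$ and $\|V_\delta\|_*=1$, the $V_\delta$ are locally bounded, uniformly in $\delta$.

\textbf{Step 1} ($N_\delta\to\infty$). Otherwise the $h_\delta$ are locally bounded, uniformly in $\delta$. Let $\pi_\delta=\delta\int_0^\infty e^{-\delta s}P_s(0,\cdot)\,ds$. By \eqref{FK},
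\[
1-\delta h_\delta(0)=\pi_\delta(qh_\delta)\le C\pi_\delta(q).
\]
So $(\pi_\delta)$ has a nonzero vague limit point as $\delta\to0$. It is invariant by Lemma \ref{basic}(b), a contradiction.

\textbf{Step 2} (no mass escapes). Apply the strong Markov property at $\sigma_R$, and keep only the exits by a jump into $\{|z|\ge2R\}$. The compensation formula gives
\[
V_\delta(y)\ge\E_y\int_0^{\sigma_R}e_\delta(s)\int_{|z|\ge2R}V_\delta(z)k(z-Y_s)\,dz\,ds\ge C^{-1}\tau_{V_\delta}(2R)\,\E_y\int_0^{\sigma_R}e_\delta(s)\,ds,
\]
with $C=C(m,\alpha)$. Put $\gamma=\lim_{R\to\infty}\limsup_{\delta\to0}\tau_{V_\delta}(R)$, and suppose that $\gamma>0$. Take the norm $\|\cdot\|_*$ in the last display, let $\delta\to0$, and then let $R\to\infty$. Monotone convergence yields $\lim N_\delta\le C/\gamma$, contrary to Step 1. Hence $\gamma=0$.

\textbf{Step 3} (passage to the limit). By local boundedness, Step 2 and the Dunford-Pettis theorem, some sequence $V_{\delta_j}$ with $\delta_j\to0$ converges weakly in $L^1((1+|z|)^{-m-\alpha}dz)$. By Mazur's lemma, there are convex combinations $W_j$ of $\{V_{\delta_i}:i\ge j\}$ that converge in $\|\cdot\|_*$. They satisfy $\|W_j\|_*=1$ and $\cL W_j=qW_j+r_j$, where $r_j\to0$ locally uniformly.

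By (F1) and (F2), $\cL(W_i-W_j)^+\ge-|r_i-r_j|$. Lemma \ref{lmp} therefore shows that $(W_j)$ is uniformly Cauchy on each ball. By stability, the limit $V$ solves $\cL V=qV$. No positive constant solves this equation.
\end{proof}

\subsection{Averaging of the controlled system}

In this subsection we assume $(\mathbf{A_{b,L,g}})$ and one of the following.
\begin{enumerate}
\item[(I)] $c=c(y)$ satisfies $(\mathbf{A_\omega})$ and \eqref{div}, and an invariant probability measure $\mu$ exists.
\item[(II)] The hypothesis of Theorem \ref{test}(a) holds.
\end{enumerate}
In case (II), \eqref{exit} holds with $\omega\equiv1$, uniformly in $x$. In both cases its proof also applies to $Y^\varepsilon$ on a time interval of length $\varepsilon S$, for every control. Gr\"onwall's inequality gives
\begin{equation}\label{Xi}
1+\sup_{t\le s\le T}|X^\varepsilon_s|\le\Xi:=C\Big(1+|x|+\sup_{s\le T}|\mathbf L^{\alpha_1}_s|\Big),
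\end{equation}
and $\E\,\Xi<\infty$ because $\alpha_1>1$. In particular, \eqref{sys} has a unique global solution.

\begin{lem}\label{tight}
Fix $R$. The laws of $Y^\varepsilon_s$ and the measures $P^x_s(y,\cdot)$ form a tight family, as $\varepsilon$, the times, the control, $x\in\R^n$ and $y\in\bar B_R$ vary.
\end{lem}

\begin{proof}
\emph{Case (I).} It suffices to treat $P_s$. Split off from $\mathbf L^\alpha$ a compound Poisson process with L\'evy density $j=\min(1,k)$. Let $J=\int j$, and let $\sigma$ be its first jump time. Let $Y'$ solve \eqref{frozen} with the remaining noise. The pair $(\sigma,Y_\sigma)$ has density $e^{-Js}\E j(z-Y'_s)$.

This density is at most $1$ for every starting point. When $Y_0\sim\mu$, it is bounded below by a positive constant on each set $Q=[0,S]\times\bar B_N$. By the strong Markov property, for $s\ge S$,
\[
\Pp_y(|Y_s|>N')\le\Pp_y\big((\sigma,Y_\sigma)\notin Q\big)+C_Q\,\mu(|z|>N').
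\]
By Lemma \ref{basic}(a), the first term is small, uniformly in $|y|\le R$, if $S$ and then $N$ are large. The second is then small for large $N'$. Times $s\le S$ are covered by Lemma \ref{basic}(a).

\emph{Case (II).} Replacing $a(r)$ by $\min(a(r),r)$ preserves the hypothesis. For $N\ge\max(R,R_0)$, the equation $\rho'=a(\rho)/2$, $\rho(0)=N$, then has a global increasing solution. Put
\[
\Psi(r,y)=\zeta\big(y/\rho((s-r)/\varepsilon)\big),\qquad t\le r\le s .
\]
Where $\nabla\Psi\ne0$ we have $\rho\le|y|\le2\rho$, and so $|y|\rho'/\rho+c\cdot y/|y|\le0$. Thus $(\varepsilon\partial_r+\cL)\Psi\le C\rho^{-\alpha}$ for every $x$. It\^o's formula gives
\[
\Pp(|Y^\varepsilon_s|\ge2N)\le C\int_0^\infty\rho(r)^{-\alpha}dr=2C\int_N^\infty\frac{dr}{r^\alpha a(r)},
\]
which tends to $0$ as $N\to\infty$. The computation for the frozen process is the same.
\end{proof}

\begin{lem}\label{mix}
Each $\mu^x$ exists and is unique. The family $(\mu^x)$ is tight and weakly continuous in $x$. For every $R$,
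\[
\sup_{x\in\R^n,\ |y|\le R}\|P^x_S(y,\cdot)-\mu^x\|_{TV}\to0\qquad\text{as }S\to\infty .
\]
\end{lem}

\begin{proof}
By Lemmas \ref{tight} and \ref{basic}(b), limits of time averages of $P^x_s(0,\cdot)$ give a tight family of invariant probability measures $\mu^x$. Given $\eta>0$, choose $N$ such that $B_N^c$ has mass at most $\eta$ under all $\mu^x$ and all $P^x_s(y,\cdot)$ with $|y|\le R$.

Split off from $\mathbf L^\alpha$ the compound Poisson process with L\'evy density $k(4Ne_1)\mathbf 1_{B_{4N}}$. Call its rate $J_N$. Run two copies of \eqref{frozen}, started from $y$ and from $\mu^x$, with the same remaining noise and the same Poisson clock. At each ring of the clock, couple the two new positions maximally. If both copies are in $B_N$ just before the ring, they meet with probability at least $(3/4)^m$. After meeting they stay together. The meeting time $\sigma$ therefore satisfies
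\[
1\ge\Pp(\sigma\le S)\ge(3/4)^mJ_NS\,\big(\Pp(\sigma>S)-2\eta\big).
\]
This proves the convergence, and uniqueness follows. For $\phi\in C_b$, the function $x\mapsto\mu^x(\phi)$ is the uniform limit of the continuous functions $x\mapsto P^x_S\phi(0)$.
\end{proof}

\begin{lem}\label{freeze}
Let $F\in C_b([0,T]\times\R^n\times\R^m)$ and $\delta>0$. Then $\bar F$ is continuous, and
\[
\E\big[F(s,X^\varepsilon_s,Y^\varepsilon_s)-\bar F(s,X^\varepsilon_s)\big]\to0\qquad\text{as }\varepsilon\to0,
\]
uniformly over controls, bounded sets of initial points, and $t+\delta\le s\le T$.
\end{lem}

\begin{proof}
Continuity follows from Lemma \ref{mix}. Fix $\eta>0$. By Lemma \ref{tight}, choose $R$ with $\Pp(|Y^\varepsilon_r|>R)\le\eta$ at all times $r$. Choose $S$ so that the supremum in Lemma \ref{mix} is at most $\eta$. For small $\varepsilon$ we have $s_0:=s-\varepsilon S\ge t$.

Let $\hat Y$ solve the fast equation on $[s_0,s]$, starting from $Y^\varepsilon_{s_0}$, with the slow variable frozen at $X^\varepsilon_{s_0}$. Conditioning at time $s_0$ gives
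\[
\big|\E[F(s,X^\varepsilon_{s_0},\hat Y_s)-\bar F(s,X^\varepsilon_{s_0})]\big|\le C\eta .
\]
By \eqref{exit} and \eqref{Xi}, $(X^\varepsilon,\hat Y)$ stays in a fixed ball on an event of probability at least $1-3\eta$. Also $\sup_{[s_0,s]}|X^\varepsilon-X^\varepsilon_{s_0}|\to0$ in probability, uniformly. The noise cancels in $Y^\varepsilon-\hat Y$. Gr\"onwall's inequality, applied until $|Y^\varepsilon-\hat Y|$ reaches $1$, shows that $Y^\varepsilon_s-\hat Y_s\to0$ in probability on that event. Since $F$ and $\bar F$ are uniformly continuous on compact sets and $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{avg}
In cases (I) and (II), $u^\varepsilon$ converges locally uniformly on $[0,T)\times\R^n\times\R^m$ to a viscosity solution of \eqref{eff}.
\end{prop}

\begin{proof}
In Steps 1 and 2 we suppose that $b,L,g$ are bounded.

\textbf{Step 1} (the effective equation). The function $\bar g$ is bounded and continuous. The function $\bar H$ is continuous, uniformly Lipschitz in $p$, and bounded at $p=0$. Let $Q_s=\exp(-s(\lambda+(-\Delta)^{\alpha_1/2}))$. We have $\|\nabla Q_s\phi\|_\infty\le Cs^{-1/\alpha_1}\|\phi\|_\infty$ with $1/\alpha_1<1$. The contraction principle therefore gives a bounded continuous solution of
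\[
u(t)=Q_{T-t}\bar g+\int_t^TQ_{s-t}\bar H(\cdot,\nabla u(s))\,ds,
\]
with $\nabla u$ continuous for $t<T$ and $|\nabla u|\le C(T-t)^{-1/\alpha_1}$.

Let $\phi=\varrho_\eta*u$ be a mollification in $x$. Its $x$-derivatives are bounded and continuous up to $T$. For $t<T$ it satisfies, classically,
\[
\partial_t\phi-(-\Delta)^{\alpha_1/2}\phi+\bar H(x,\nabla\phi)-\lambda\phi=r_\eta:=\bar H(x,\nabla\phi)-\varrho_\eta*\bar H(\cdot,\nabla u).
\]
Here $|r_\eta|\le C(T-t)^{-1/\alpha_1}$, and $r_\eta\to0$ locally uniformly on $[0,T)\times\R^n$ as $\eta\to0$. By stability, $u$ is a viscosity solution of \eqref{eff}.

\textbf{Step 2} (verification). Write $p_s=\nabla\phi(s,X^\varepsilon_s)$ and
\[
\Gamma_s=H(X^\varepsilon_s,Y^\varepsilon_s,p_s)-b(X^\varepsilon_s,Y^\varepsilon_s,v_s)\cdot p_s+L(X^\varepsilon_s,Y^\varepsilon_s,v_s)\ge0 .
\]
It\^o's formula gives, for every control,
\begin{align*}
J^\varepsilon(v)-\phi(t,x)={}&\E\int_t^Te^{-\lambda(s-t)}\big[r_\eta(s,X^\varepsilon_s)+H(X^\varepsilon_s,Y^\varepsilon_s,p_s)-\bar H(X^\varepsilon_s,p_s)-\Gamma_s\big]ds\\
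&+e^{-\lambda(T-t)}\E\big[g(X^\varepsilon_T,Y^\varepsilon_T)-\phi(T,X^\varepsilon_T)\big].
\end{align*}
For fixed $\varepsilon$ we have $\inf_v\E\int_t^T\Gamma_s\,ds=0$. To see this, take a time grid. On each of its intervals, hold a measurably selected maximizer of $b\cdot\nabla\phi-L$ computed at the left endpoint. By \eqref{exit} and \eqref{Xi}, the increment of $(X^\varepsilon,Y^\varepsilon)$ over one interval tends to zero in probability with the mesh, uniformly in the control. So the bounded process $\Gamma$ tends to zero in probability.

By Lemma \ref{freeze}, the contributions of $H-\bar H$ and $g-\bar g$ vanish as $\varepsilon\to0$, uniformly in $v$. Therefore, locally uniformly for $t<T$,
\[
|u^\varepsilon-\phi|\le o(1)+\sup_v\E\Big[\int_t^T|r_\eta(s,X^\varepsilon_s)|\,ds+|\bar g-\phi(T)|(X^\varepsilon_T)\Big].
\]
By \eqref{Xi}, the last term tends to zero as $\eta\to0$, uniformly in $\varepsilon$. Hence $u^\varepsilon\to u$.

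\textbf{Step 3} (linear growth). In $b,L,g$, replace $x$ by its projection onto $\bar B_N$. Let $u^\varepsilon_N$ be the new value function and $u_N$ its limit. The two systems agree until $X^\varepsilon$ leaves $B_N$, and both satisfy \eqref{Xi}. Thus
\[
|u^\varepsilon-u^\varepsilon_N|\le C\,\E[\Xi\,\mathbf 1_{\{\Xi\ge N\}}],\qquad |u_N|\le C(1+|x|).
\]
So $u_N$ converges locally uniformly on $[0,T]\times\R^n$ to some $u$, and $u^\varepsilon\to u$ locally uniformly for $t<T$. By stability, $u$ solves \eqref{eff}.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{test}}

\begin{proof}[Proof of Theorem \ref{main}]
Non-explosion is Lemma \ref{basic}(a). We proved (i)$\Rightarrow$(ii) in Section 3, and Proposition \ref{conv} gives (ii)$\Rightarrow$(i). Lemma \ref{mix} and Proposition \ref{avg} give (i)$\Rightarrow$(iii), the uniqueness of $\mu$ and the description of the limit.

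Suppose that (i) fails. For $b=0$, $g=0$ and $L=L(y)$, we have
\begin{equation}\label{occ}
u^\varepsilon(0,x,0)=-\gamma\,\pi_\varepsilon(L),\qquad \pi_\varepsilon=\frac1\gamma\int_0^Te^{-\lambda s}P_{s/\varepsilon}(0,\cdot)\,ds,\qquad \gamma=\int_0^Te^{-\lambda s}ds .
\end{equation}
Since $\|\pi_\varepsilon P_s-\pi_\varepsilon\|_{TV}\le Cs\varepsilon$, Lemma \ref{basic}(b) shows that $\pi_\varepsilon\to0$ vaguely. We can thus choose inductively $\varepsilon_j\downarrow0$ and bounded annuli $D_j$, at mutual distance at least $1$, with $\pi_{\varepsilon_j}(D_j)\ge3/4$. Take $L\in C_b^\infty$ with $|L|\le1$ and $L=(-1)^j$ on $D_j$. Then $(-1)^j\pi_{\varepsilon_j}(L)\ge1/2$, so $u^\varepsilon(0,x,0)$ has no limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Part (a) is case (II) of Lemma \ref{mix} and Proposition \ref{avg}.

For (b), assume the stated bounds on $c\cdot y$, and let $\mu$ be an invariant probability measure. We have $\cI\zeta_r\ge C^{-1}r^{-\alpha}$ on $B_r$. Lemma \ref{basic}(c), applied to $1-\zeta_r$, gives
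\[
0=\int\cL\zeta_r\,d\mu\ge C^{-1}r^{-\alpha}\mu(B_r)-Cr^{-\alpha}\mu(B_r^c)-Cr^{-1}a(r)\,\mu(r\le|y|\le2r).
\]
Hence $\mu(r\le|y|\le2r)\ge C^{-1}r^{1-\alpha}/a(r)$ for large $r$. Integration against $dr/r$ yields
\begin{equation}\label{mutail}
\mu(|y|\ge R)\ge C^{-1}\int_R^\infty\frac{dr}{r^\alpha a(r)}\qquad\text{for large }R .
\end{equation}
This is impossible if $\mathcal A=\infty$. So (i) fails, and Theorem \ref{main} applies with $\omega\equiv1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{logcor}]
Let $W=\langle y\rangle^{\alpha/2}$. Then $|\cI W|\le C\langle y\rangle^{-\alpha/2}$, so $\cL W<0$ outside a closed ball $\bar B$. If $V$ is a bounded subsolution and $\eta>0$, the maximum of $V-\eta W$ must be attained in $\bar B$. Letting $\eta\to0$ shows that $V$ attains its supremum. At that point $\cI V\ge0$, so $V$ equals its maximum almost everywhere. By upper semicontinuity it does so everywhere.

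On $r\le|y|\le2r$ the inward speed is comparable to $r^{1-\alpha}\log^\theta r$. The threshold $\theta>1$ therefore follows from Theorems \ref{main} and \ref{test}.

For the last claim we compare the tails of $\mu$ with those of the process, as in \cite{Ha}. Take $R=\varepsilon^{-2/\alpha}$ and $L_\varepsilon=\zeta_{2R}$. By \eqref{exit}, $\pi_\varepsilon(L_\varepsilon)\le C\varepsilon$. By \eqref{mutail}, $\mu(L_\varepsilon)\ge C^{-1}|\log\varepsilon|^{1-\theta}$. The effective value is $-\gamma\mu(L_\varepsilon)$, and \eqref{occ} completes the proof.
\end{proof}

\section{Concluding remarks.}

For a fast drift $c(y)$ satisfying $(\mathbf{A_\omega})$ and \eqref{div}, averaging is equivalent to the Liouville property in the class \eqref{tail}. For $m\ge2$, the condition on $\omega$ is necessary and sufficient for the three properties in Theorem \ref{main} to be equivalent for all such drifts. The Liouville statement has no counterpart for diffusions, as the Ornstein-Uhlenbeck example in Section 1 shows.

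Some questions remain. For $m=1$ there is no room for a tube, and we do not claim that \eqref{div} is optimal. The function in Theorem \ref{sharp} is a strict subsolution, and we have not determined the threshold for solutions of $\cL V=0$. Our construction also gives no global bound on $\nabla c$. Finally, when $c$ depends on $x$, Theorem \ref{test} gives a sufficient condition for averaging that is sharp in terms of the inward speed, but it does not characterize all drifts for which averaging holds.

\section*{Appendix A. Proof of Lemma \ref{integ}.}

\begin{proof}
For $\delta\in(0,1)$ consider the sup-convolution
\[
V^\delta(y)=\max_h\big[V(y+h)-|h|^2/\delta\big].
\]
It is nonnegative, Lipschitz and semiconvex, and it decreases pointwise to $V$ as $\delta\downarrow0$. Its support lies in a ball independent of $\delta$. Let $K_c$ be a Lipschitz constant of $c$ on a slightly larger ball.

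By Alexandrov's theorem, $V^\delta$ is twice differentiable at almost every $y$. Fix such a $y$ and a maximizer $h$. Then $|h|^2\le\delta\|V\|_\infty$ and $\nabla V^\delta(y)=2h/\delta$. If $h\ne0$, both $y$ and $y+h$ lie in the support of $V^\delta$. For all $z$,
\[
V(z+h)\le V^\delta(z)+|h|^2/\delta,
\]
with equality at $z=y$. Hence $V$ is touched from above at $y+h$ by a $C^2$ function with gradient $2h/\delta$, and $\cI V(y+h)\le\cI V^\delta(y)$. It follows that
\[
\cL V^\delta(y)\ge f(y+h)-2K_c|h|^2/\delta .
\]
Using $h$ as a competitor in the definition of $V^{2\delta}(y)$ gives $|h|^2/\delta\le2(V^{2\delta}-V^\delta)(y)$. Thus, with constants $o_\delta\to0$,
\[
\cL V^\delta\ge f_\delta:=f-o_\delta-4K_c(V^{2\delta}-V^\delta)\qquad\text{almost everywhere.}
\]
The function $f_\delta$ is bounded and uniformly continuous.

Let $\varrho_\eta$ be a standard mollifier. The second differences of $V^\delta$ are bounded below by $-C_\delta\min(1,|z|^2)$, so Tonelli's theorem gives $\cI(\varrho_\eta*V^\delta)=\varrho_\eta*\cI V^\delta$. For small $\eta$ we also have
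\[
\big|c\cdot\nabla(\varrho_\eta*V^\delta)-\varrho_\eta*(c\cdot\nabla V^\delta)\big|\le K_c\,\eta\,\|\nabla V^\delta\|_\infty .
\]
Since $\varrho_\eta*V^\delta\in C_c^\infty$, Lemma \ref{basic}(c) yields $\int\varrho_\eta*f_\delta\,d\mu\le C_\delta\eta$. Letting $\eta\to0$ gives $\int f_\delta\,d\mu\le0$. Finally, $f_\delta\to f$ pointwise and boundedly as $\delta\to0$.
\end{proof}

\end{document}
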